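\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Compression Dimension of\\
Sign-Constrained Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Sign constraints make a linear support vector machine (SVM) respect known
directions of influence. Tajima et al.\ showed that the Frank-Wolfe algorithm
handles them with the same bounds as the standard SVM: $O(\kappa)$ iterations of
cost $O(nd)$, where $\kappa=R^2/(\lambda\epsilon)$. For the standard SVM, hashing
replaces the $d$ features by $O(\kappa)$ features. In this paper, we determine how
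far a data-independent linear compression can go under sign constraints. For weak
regularization, the optimal number of features is
$\Theta(\min\{d,\sqrt d\,\kappa\})$, against $\Theta(\min\{d,\kappa\})$ without
the constraints. No logarithmic factor is hidden. The lower bound covers every
random matrix and every learner, and a sparse non-negative matrix attains it.
Nonlinear predictors do not remove the factor $\sqrt d$: for data with margin
$\gamma$, arbitrary monotone predictors need
$\Theta(\min\{d,\sqrt d/\gamma^2\})$ compressed features, even if every feature is
positively correlated with the label. Finally, we adapt the Frank-Wolfe algorithm
to the optimal compression, keeping its exact line search and its termination
criterion.

\section{Introduction}
Users of a linear classifier often know that increasing a certain feature should
never lower the score. The sign-constrained SVM~\cite{kato,tajima} enforces this
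knowledge by fixing the sign of the corresponding weight. Tajima et
al.~\cite{tajima} developed a Frank-Wolfe algorithm for its dual problem. For $n$
examples of dimension $d=O(n)$ and norm at most $R$, and for regularization
parameter $\lambda$, an iteration costs $O(nd)$. The dual objective error is at
most $\epsilon$ after $2\kappa$ iterations, where
\[
  \kappa:=\frac{R^2}{\lambda\epsilon}.
\]
Neither bound depends on whether the constraints are present.

For the standard SVM, there is a well-known way to improve the cost $O(nd)$. One
draws a random $k\times d$ matrix $M$ before seeing any data, and uses $Mx$ in
place of $x$ for storage, training and prediction. With feature
hashing~\cite{weinberger}, $k=\lceil\kappa\rceil$ suffices however large $d$ is.
The price is that the effective weights of the original features have random
signs, so the domain knowledge is lost.

In this paper, we ask how small $k$ can be if the effective weights must keep
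their signs. We prove that the answer is
\[
  \Theta\bigl(\min\{d,\ \sqrt d\,\kappa\}\bigr).
\]
Thus compression is possible, but the constraints make it more expensive by a
factor $\sqrt d$, and only a constant factor can be saved when $d\le\kappa^2$. More
generally, if the examples satisfy $\|x\|_1\le\rho R$, the factor $\sqrt d$ becomes
$\rho$.

The reason is that a compressed predictor cannot put weight on the relevant
features without also putting weight on many others. Unconstrained weights of this
kind can cancel each other. Non-negative ones add up, and a single example
proportional to the all-ones vector reveals their sum. We turn this observation
into a sharp bound for all subspaces by counting dimensions in a tensor power. The
matching construction hashes the features at several sampling rates.

The obstruction is not specific to linear predictors or to the hinge loss. We show
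that it applies to every monotone predictor that reads only $Mx$. Such a predictor
can be forced to have error $0.4$ on data that a sign-constrained linear predictor
separates with a margin.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:problem} defines
the compression problem. Section~\ref{s:hash} gives the construction, and
Section~\ref{s:lower} gives the lower bound and the main theorem.
Section~\ref{s:mono} treats monotone predictors, and Section~\ref{s:fw} treats
training. The lemmas are proved in Section~\ref{s:proofs}, after the conclusion.

\section{Related Work}\label{s:related}
Kato et al.~\cite{kato} added sign constraints to Pegasos and to stochastic dual
coordinate ascent, and Tajima et al.~\cite{tajima} gave the Frank-Wolfe algorithm
from which we start. Both works operate on the original features.

Without constraints, random projection to $O(1/\gamma^2)$ dimensions preserves a
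margin $\gamma$ up to a small constant error rate~\cite{arriaga,balcan}, and this
order is tight (see, e.g.,~\cite{daniely}). Guarantees for the SVM appear
in~\cite{calderbank,paul}. None of these results controls the signs of the
effective weights.

The obvious way to preserve signs is a non-negative matrix. Unsigned
hashing~\cite{cormode,shi} is of this kind, but its inner products have a bias of
about $d/k$ on dense unit vectors. The closest lower bound is due to Allen-Zhu et
al.~\cite[Fact D.1]{allenzhu}: a non-negative matrix that preserves Euclidean
norms with failure probability $O(1/d)$ needs $\Omega(d)$ rows. This does not
settle our question, since a compression need not preserve norms, and a matrix
with negative entries can have non-negative vectors in its row space. To our
knowledge, no bound was known for our problem beyond the unconstrained lower bound
and the trivial upper bound $d$. The quantity we study is a relative of
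probabilistic dimension complexity~\cite{kamath} and of shape-preserving
widths~\cite{konovalov}.

Several of our tools are borrowed. Subsampling at geometric rates followed by
hashing goes back to Indyk and Woodruff~\cite{indyk}. Munteanu et
al.~\cite{munteanu} used an unsigned version to compress the \emph{examples} in
logistic regression. Bounding a sum of coordinatewise maxima by the dimension is
the total sensitivity argument from the theory of coresets~\cite{langberg}.
Strengthening a rank bound by symmetric powers is the device behind Alon's lower
bound for dimension reduction~\cite{alon}. That non-negativity can act as an
implicit $\ell_1$ penalty is known from non-negative least squares~\cite{slawski}.

\section{Compression of Sign-Constrained SVM}\label{s:problem}
We write $\|\cdot\|$ for the Euclidean norm, $(t)_+:=\max(0,t)$, and $\1_H$ for
the indicator vector of a set $H$. Given $(x_i,y_i)\in\bR^d\times\{\pm1\}$ for
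$i\in[n]$, let
\[
  L(w):=\frac1n\sum_{i=1}^n\bigl(1-y_i\ip{x_i}{w}\bigr)_+,
  \qquad
  P(w):=\frac\lambda2\|w\|^2+L(w).
\]
Let $w_\star$ minimize $P$ over the feasible region $\cS$. We take
$\cS=\bR^d_+$ for the sign-constrained SVM and $\cS=\bR^d$ for the standard SVM.
Non-positive constraints reduce to non-negative ones by negating features, and
partial constraints are discussed in Section~\ref{s:lower}. A dataset is
\emph{admissible} if
\begin{equation}\label{eq:adm}
  \|x_i\|\le R\quad\text{and}\quad\|x_i\|_1\le\rho R\qquad\text{for all }i,
\end{equation}
where $1\le\rho\le\sqrt d$. For $\rho=\sqrt d$ the second condition is redundant,
which gives the setting of~\cite{tajima}.

A linear predictor on compressed features has the form
$\ip{z}{Mx}=\ip{M^\top z}{x}$. Its effective weight vector $M^\top z$ ranges over
the row space $V(M)$. We call a random matrix $M\in\bR^{k\times d}$
\emph{$\epsilon$-faithful} if every admissible dataset satisfies
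\begin{equation}\label{eq:faithful}
  \bE_M\Bigl[\min_{w\in\cS\cap V(M)}L(w)\Bigr]\le P(w_\star)+\epsilon.
\end{equation}
The distribution of $M$ may depend on $\cS,d,R,\rho,\lambda,\epsilon$, but not on
the data. Let $k_{\rm sc}$ and $k_{\rm std}$ be the smallest number of rows of an
$\epsilon$-faithful matrix for the sign-constrained and the standard SVM,
respectively. The identity matrix shows that both are at most $d$.

The left side of \eqref{eq:faithful} omits the regularizer because $M^\top z$
typically has a large norm, even for ordinary hashing. Every solution that is
$\epsilon$-accurate in the sense of~\cite{tajima} satisfies
$L(w)\le P(w_\star)+\epsilon$, so the omission strengthens our lower bound. Our
upper bounds concern the loss only.

For comparison we recall the standard case. Signed hashing makes $\ip{Mw}{Mx}$ an
unbiased estimate of $\ip wx$ with variance at most
$2\|w\|^2\|x\|^2/k$~\cite[Lemma 2]{weinberger}. Since the hinge loss is
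$1$-Lipschitz,
\begin{equation}\label{eq:std}
  \bE L(M^\top Mw_\star)\le L(w_\star)+R\|w_\star\|\sqrt{2/k}
  \le P(w_\star)+\frac{R^2}{\lambda k}.
\end{equation}
Hence $k_{\rm std}\le\lceil\kappa\rceil$.

Replacing $(x_i,w,\lambda)$ by $(x_i/R,Rw,\lambda/R^2)$ changes none of
$L,P,\rho,\kappa$. We therefore set $R=1$ in all constructions, lemmas and proofs.

\section{Multi-Level Hashing}\label{s:hash}
Fix an integer $q\ge1$ and let $J:=\lceil\log_2\rho\rceil$. Our matrix $M$ stacks
blocks $M_0,\dots,M_J$, where $M_\ell$ has $k_\ell:=q2^{J-\ell}$ rows. All columns
of all blocks are independent. The $h$-th column of $M_\ell$ is
\begin{equation}\label{eq:M}
  c_{\ell,h}:=
  \begin{cases}
    2^\ell e_b,\ b\text{ uniform in }[k_\ell], &\text{with probability }4^{-\ell},\\
    0 &\text{otherwise.}
  \end{cases}
\end{equation}
From one level to the next, the sampling rate is divided by four and the number of
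buckets by two. The matrix is non-negative, has $k<4\rho q$ rows, and has fewer
than $4/3$ non-zero entries per column in expectation. Every entry has the same
mean
\[
  \mu:=\frac1{q2^J}\le\frac1{q\rho}.
\]

Large weights are few and cannot be discarded, so we represent them at level $0$.
Small weights can be numerous, and hashing all of them would cause too many
collisions. However, their total contribution can be estimated from a sample, so
we represent them at a higher level. The following lemma quantifies this.

\begin{lemma}\label{lem:hash}
Let $w\in\bR^d_+$ and $\delta:=\|w\|/\sqrt q$. There is a vector $z\in\bR^k_+$,
depending only on $w$ and $M$, such that every $x$ with $\|x\|\le1$ and
$\|x\|_1\le\rho$ satisfies
\[
  \bE\,\bigl|\ip{z}{Mx}-\ip wx\bigr|\le4\delta.
\]
Moreover, $\bE\ip{\1}{z}\le q\delta$ and $\bE\|z\|^2\le2\|w\|^2$.
\end{lemma}
The proof is in Subsection~\ref{ss:hash}.

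\begin{theorem}\label{thm:upper}
With $q=\lceil8\kappa\rceil$, the matrix \eqref{eq:M} is $\epsilon$-faithful for
the sign-constrained SVM. Hence $k_{\rm sc}\le4\rho\lceil8\kappa\rceil$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hash} to $w_\star$. Then $M^\top z\ge0$ and
\begin{equation}\label{eq:sc}
  \bE L(M^\top z)\le L(w_\star)+\frac{4\|w_\star\|}{\sqrt q}
  \le P(w_\star)+\frac8{\lambda q}\le P(w_\star)+\epsilon. \qedhere
\end{equation}
\end{proof}

\section{Lower Bound}\label{s:lower}
We first show that no vector of a low-dimensional subspace is large on many
members of a random set of features. We then build a dataset on which a good
predictor has to be large there.

\subsection{Exposed Sets}
Fix a subspace $V\subseteq\bR^N$, an integer $m\ge1$ and a number $\theta>0$. We
say that $H\subseteq[N]$ is \emph{exposed} if some $u\in V$ satisfies
\[
  |u_j|>\theta\,\frac{\|u\|_1}{N}\qquad\text{for at least $m$ indices }j\in H.
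\]

\begin{lemma}\label{lem:exposed}
If $\dim V\le k$ and $H$ is a uniformly random subset of $[N]$ of size $s\ge m$,
then
\[
  \Pr[H\text{ is exposed}]\le\left(\frac{e^2s(k+m)}{\theta m^2}\right)^{m}.
\]
\end{lemma}
The proof is in Subsection~\ref{ss:exposed}. Roughly, raising one random
coordinate to $\theta$ times the average magnitude takes $\theta$ dimensions, and
the lemma says that this cost must be paid again for each further coordinate.

\subsection{Hard Datasets}
Let $N:=d-1$, number the features $0,1,\dots,N$, and put $\tau:=180\epsilon$. For
a set $H\subseteq[N]$ of size $2m$, the dataset $\mathcal D_H$ consists of the
following examples. Where a row lists several vectors, they occur equally often.
\begin{center}
\begin{tabular}{ll}
  \hline
  Value of $2y_ix_i$ & Fraction of the examples\\ \hline
  $e_0$ & $3/9$\\
  $-e_0$ & $3/9$\\
  $(1-\tau)e_0+e_j/30$, \ $j\in H$ & $1/9$\\
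  $e_0+\psi$ & $1/9$\\
  $e_0-\psi$ & $1/9$\\ \hline
\end{tabular}
\end{center}
For the sign-constrained SVM, $\psi:=(\rho/N)\1_{[N]}$, and $n=18m$ examples
suffice. For the standard SVM, we put $\rho:=1$ and let $\psi$ range over
$e_1,\dots,e_N$. For $\tau\le1$ both datasets satisfy \eqref{eq:adm}, the second
one for every value of $\rho$. Note that $\sum_iy_ix_i\ge0$, so no feature points
against its sign constraint.

\begin{lemma}\label{lem:data}
Suppose that $\lambda\le\epsilon\le1/180$ and
\begin{equation}\label{eq:m}
  1\le m\le\min\Bigl\{\frac{N}{1200\rho},\ \frac{\kappa}{1.2\cdot10^8}\Bigr\}.
\end{equation}
On $\mathcal D_H$ we have $P(w_\star)\le2/3+4\epsilon$, and $L(w)\ge2/3$ for all
$w=(w_0,w')\in\cS$. If in addition $|w_j|\le60\rho\|w'\|_1/N$ for at least $m$
indices $j\in H$, then $L(w)\ge2/3+10\epsilon$.
\end{lemma}
The proof is in Subsection~\ref{ss:data}.

\subsection{Optimal Dimension}
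Combining the two lemmas gives the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $d\ge C$, $\kappa\ge C$,
$1\le\rho\le\sqrt d$ and $\lambda/R^2\le\epsilon\le1/180$,
\[
  k_{\rm sc}=\Theta\bigl(\min\{d,\rho\kappa\}\bigr)
  \qquad\text{and}\qquad
  k_{\rm std}=\Theta\bigl(\min\{d,\kappa\}\bigr),
\]
with absolute implied constants. In particular, if only $\|x_i\|\le R$ is assumed,
then $k_{\rm sc}=\Theta(\min\{d,\sqrt d\,\kappa\})$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, \eqref{eq:std} and the
identity matrix. We prove both lower bounds together, reading $\rho=1$ in the
standard case.

Let $m$ be the largest integer allowed by \eqref{eq:m}. Since $\rho\le\sqrt d$, a
large enough $C$ ensures $m\ge2$ and $\rho m=\Omega(\min\{d,\rho\kappa\})$. Let
$M$ be any random matrix with $k\le\rho m$ rows, and let $V$ be the projection of
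$V(M)$ onto the coordinates $1,\dots,N$. Apply Lemma~\ref{lem:exposed} with $s=2m$
and $\theta=60\rho$. For every realization of $M$, a random $H$ is exposed with
probability at most $(4e^2/60)^m\le2^{-m}$. By averaging, some fixed $H$ is exposed
with probability at most $2^{-m}\le1/4$ over $M$.

When this $H$ is not exposed, every $w\in\cS\cap V(M)$ meets the last condition of
Lemma~\ref{lem:data}. On $\mathcal D_H$ we therefore have
\[
  \bE_M\Bigl[\min_{w\in\cS\cap V(M)}L(w)\Bigr]
  \ge\frac23+\frac34\cdot10\epsilon>P(w_\star)+\epsilon.
\]
So $M$ is not $\epsilon$-faithful.
\end{proof}

The proof shows that the compression fails with probability at least $1-2^{-m}$,
and not merely in expectation. The condition $\lambda/R^2\le\epsilon$ describes
weak regularization. For instance, the convergence experiments of~\cite{tajima}
have $R=1$ and $\lambda\le10^{-2}/n$.

\textbf{Partial Sign Constraints:}
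Suppose that $d_+\ge C$ features are constrained, $d-d_+\ge C$ are free, and
$\rho\le\sqrt{d_+}$ bounds only the $\ell_1$ norm of the constrained part. Under
the other hypotheses of Theorem~\ref{thm:main}, the optimal dimension is
\[
  \Theta\bigl(\min\{d_+,\rho\kappa\}+\min\{d-d_+,\kappa\}\bigr).
\]
For the upper bound, compress the two blocks separately with accuracy
$\epsilon/2$. The score errors in \eqref{eq:std} and \eqref{eq:sc} add up, and
each is absorbed by the part of the regularizer that belongs to its block. For the
lower bound, place the hard dataset in either block.

\textbf{Role of Data Independence:}
The gap between $k_{\rm sc}$ and $k_{\rm std}$ is specific to compressions fixed
in advance. If the data may be inspected, ordinary importance sampling preserves
signs. Draw $k$ features $h_1,\dots,h_k$ independently with probabilities
$\pi_h\propto\sum_ix_{i,h}^2$, and replace $w$ by
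$\frac1k\sum_tw_{h_t}e_{h_t}/\pi_{h_t}$. The scores are unbiased and their average
variance is at most $R^2\|w\|^2/k$, so $O(\kappa)$ features suffice as in
\eqref{eq:std}. In particular, Theorem~\ref{thm:main} is not a lower bound on the
running time of arbitrary training algorithms.

\section{Monotone Predictors}\label{s:mono}
The purpose of sign constraints is to make the score monotone. One might hope to
keep this property with fewer features by applying a nonlinear model to $Mx$. We
show that this gains at most a constant factor.

A measurable $F:\bR^d\to\bR$ is \emph{monotone} if $x\le x'$ coordinatewise implies
$F(x)\le F(x')$. It \emph{reads only $Mx$} if $Mx=Mx'$ implies $F(x)=F(x')$. It
predicts $+1$ when $F(x)>0$ and $-1$ otherwise. A distribution of $(x,y)$ is
\emph{$\gamma$-separable} if there is a unit vector $w\ge0$ such that $\|x\|\le1$
and $y\ip wx\ge\gamma$ almost surely.

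The following lemma passes from linear to monotone predictors. Let
$a:=\1/\sqrt d$.

\begin{lemma}\label{lem:dom}
Let $H\subseteq[d]$ have size $s=65m$, and suppose that $H$ is not exposed for
$V=V(M)$ and $\theta=\sqrt d/20$. Then there is a vector $\Delta$ supported on
$H$, with $\ip{\1}{\Delta}=0$ and $\|\Delta\|^2\le1/(64s)$, such that
$v:=a/20-\1_H/s+\Delta$ satisfies
\[
  F(x-tv)\le F(x)\le F(x+tv)
\]
for all $x\in\bR^d$, all $t\ge0$ and all monotone $F$ that read only $Mx$.
\end{lemma}
The proof is in Subsection~\ref{ss:dom}.

\begin{theorem}\label{thm:mono}
There are absolute constants $c,C>0$ such that the following hold for $d\ge C$ and
$0<\gamma\le1/C$.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,1)$ there is a random matrix with
$O(\min\{d,\sqrt d/(\eta\gamma)^2\})$ rows such that, on every $\gamma$-separable
distribution, the best linear predictor in $\bR^d_+\cap V(M)$ has expected error
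rate at most $\eta$.
\item[(b)] For every random matrix with $k\le c\min\{d,\sqrt d/\gamma^2\}$ rows,
there is a $\gamma$-separable distribution with the following properties. Every
feature is positively correlated with the label. With probability at least $0.9$
over $M$, every monotone predictor that reads only $Mx$ has error rate at least
$0.4$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use Lemma~\ref{lem:hash} with $\rho=\sqrt d$. By Markov's inequality, the
expected error rate of $M^\top z$ is at most $4/(\gamma\sqrt q)$. Take
$q=\lceil16/(\eta\gamma)^2\rceil$, or use the identity matrix if it has fewer rows.

(b) Let $s=65m$ be the largest multiple of $65$ not exceeding
$\min\{\sqrt d/2,1/(36\gamma^2)\}$. For suitable $c$ and $C$ we have $m\ge4$ and
$k+m\le m\sqrt d/20000$. With $\theta=\sqrt d/20$, the bound of
Lemma~\ref{lem:exposed} is then at most $(1300e^2/20000)^m\le2^{-m}<0.1$. By
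averaging, we can fix a set $H$ of size $s$ that is exposed with probability below
$0.1$ over $M$.

Let $y,\zeta,\xi$ be independent. Here $y$ is uniform on $\{\pm1\}$, $\zeta$ is
uniform on $[-1,1]$, and $\xi$ is uniform on the unit ball of the
$(s-1)$-dimensional space of zero-sum vectors supported on $H$. Define
\[
  x:=\frac13\Bigl(\nu+y\Bigl(\frac{\1_H}s+\frac a{20}\Bigr)\Bigr),
  \qquad\nu:=\xi+\zeta a.
\]
Then $\|x\|\le1$, $\bE y=0$, and every entry of $\bE[yx]$ is positive. The unit
vector $w=\1_H/\sqrt s$ is orthogonal to $\xi$, so
\[
  y\ip wx\ge\frac13\Bigl(\frac1{\sqrt s}-\sqrt{\frac sd}\Bigr)
  \ge\frac1{6\sqrt s}\ge\gamma.
\]

Fix a realization of $M$ for which $H$ is not exposed. Take $\Delta$ and $v$ from
Lemma~\ref{lem:dom} and put $b:=\Delta+a/10$, so that $3x=\nu+y(b-v)$. By the
lemma, $F(x)\le F((\nu+b)/3)$ when $y=1$, and $F(x)\ge F((\nu-b)/3)$ when $y=-1$.
The error rate of $F$ is therefore at least
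\[
  \tfrac12\Pr\bigl[F(\tfrac{\nu+b}3)\le0\bigr]
  +\tfrac12\Pr\bigl[F(\tfrac{\nu-b}3)>0\bigr]
  \ge\tfrac12\bigl(1-\mathrm{TV}(\nu+b,\nu-b)\bigr),
\]
where $\mathrm{TV}$ is the total variation distance between the laws. By
independence,
\[
  \mathrm{TV}(\nu+b,\nu-b)\le
  \mathrm{TV}(\zeta+0.1,\zeta-0.1)+\mathrm{TV}(\xi+\Delta,\xi-\Delta).
\]
The first term equals $0.1$. For the second, let $\omega_r$ be the volume of the
unit ball in $\bR^r$. The vector $\Delta$ lies in the space of $\xi$, and a shift
by $2\Delta$ uncovers a length of at most $2\|\Delta\|$ on each chord parallel to
it. Using $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$, we bound the second term by
\[
  2\|\Delta\|\frac{\omega_{s-2}}{\omega_{s-1}}
  =\frac{2\|\Delta\|\,\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2)}
  \le\frac{1}{4\sqrt s}\sqrt{\frac s{2\pi}}<0.1.
\]
Hence the error rate is at least $0.4$.
\end{proof}

\section{Frank-Wolfe Algorithm on Compressed Features}\label{s:fw}
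Theorem~\ref{thm:upper} shows that a good compressed predictor exists. Running the
algorithm of~\cite{tajima} directly on the vectors $Mx_i$ would not improve its
cost bound. Indeed, for $x=\1/\sqrt d$ we have $\bE\|Mx\|^2\ge k\mu^2d\ge d/k$, so
the iteration bound can grow by the factor that each iteration saves. The cause is
the mean of $M$, which we remove and replace by a linear penalty.

\subsection{Dual Problem}
Let $\tilde x_i:=Mx_i-\mu\ip{\1}{x_i}\1$ and $\tilde\lambda:=\lambda/4$. We
minimize
\[
  \tilde P(z):=\frac{\tilde\lambda}2\|z\|^2+\frac1q\ip{\1}{z}
  +\frac1n\sum_{i=1}^n\bigl(1-y_i\ip{\tilde x_i}{z}\bigr)_+
  \qquad\text{over }z\in\bR^k_+.
\]
Write each hinge loss as a maximum over $\alpha_i\in[0,1]$ and minimize over $z$.
With $\tilde X:=[y_1\tilde x_1,\dots,y_n\tilde x_n]$, this gives the dual objective
\[
  \tilde D(\alpha):=\frac1n\ip{\1}{\alpha}-\frac{\tilde\lambda}2\|z(\alpha)\|^2,
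  \qquad
  z(\alpha):=\frac1{\tilde\lambda}\Bigl(\frac1n\tilde X\alpha-\frac1q\1\Bigr)_+.
\]
It differs from the dual in~\cite{tajima} only by a constant shift inside the
projection, so their two steps carry over. Direction finding sets $u_i=1$ if
$y_i\ip{\tilde x_i}{z(\alpha)}<1$ and $u_i=0$ otherwise. Line search maximizes
$\tilde D$ on the segment from $\alpha$ to $u$, where it is concave, differentiable
and piecewise quadratic with at most $k$ breakpoints. We start from $\alpha=0$,
stop when $\tilde P(z(\alpha))-\tilde D(\alpha)\le\epsilon/2$, and return
$\hat z:=z(\alpha)$.

\textbf{Time Complexity of an Iteration:}
\begin{center}
\begin{tabular}{ll}
  Compute $z(\alpha)$, $u$, $\tilde Xu$ and the duality gap; & $O(nk)$.\\
  Sort the breakpoints; & $O(k\log k)$.\\
  Find the optimal piece by bisection on the derivative; & $O(k\log k)$.\\
  Maximize on that piece and update $\alpha$; & $O(n+k)$.
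\end{tabular}
\end{center}

\subsection{Convergence Analysis}
The curvature $C_F$ of $-\tilde D$ is the least constant such that
\begin{equation}\label{eq:curv}
  \tilde D(\alpha+\eta(u-\alpha))\ge\tilde D(\alpha)
  +\eta\ip{\nabla\tilde D(\alpha)}{u-\alpha}-\frac{\eta^2}2C_F
\end{equation}
for all $\alpha,u\in[0,1]^n$ and $\eta\in[0,1]$.

\begin{lemma}\label{lem:fw}
On every admissible dataset, $L(M^\top z)\le\tilde P(z)$ for all $z\ge0$, and
\[
  \bE\min_{z\ge0}\tilde P(z)\le P(w_\star)+\frac{36}{\lambda q},
  \qquad
  \bE\,C_F\le\frac{4(J+1)}\lambda.
\]
\end{lemma}
The proof is in Subsection~\ref{ss:fw}.

\begin{theorem}\label{thm:fw}
Let $q=\lceil72\kappa\rceil$, so that $k<4\rho\lceil72\kappa\rceil$. On every
admissible dataset, the output satisfies $M^\top\hat z\ge0$ and
$\bE L(M^\top\hat z)\le P(w_\star)+\epsilon$. An iteration costs $O(nk+k\log k)$,
and the expected number of iterations is at most
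$32(\lceil\log_2\rho\rceil+1)\kappa+3$.
\end{theorem}
\begin{proof}
The loss bound follows from Lemma~\ref{lem:fw} and weak duality. To count
iterations, put $\epsilon':=\epsilon/2$. Since
$\partial_i\tilde D(\alpha)=(1-y_i\ip{\tilde x_i}{z(\alpha)})/n$, the duality gap
equals $\ip{\nabla\tilde D(\alpha)}{u-\alpha}$. Frank-Wolfe with exact line search
has dual error at most $2C_F/(t+2)$ after $t\ge1$
iterations~\cite[Theorem 1]{jaggi}. So the dual error is at most $\epsilon'$ within
$2C_F/\epsilon'+1$ iterations. By \eqref{eq:curv}, an iteration whose gap exceeds
$\epsilon'$ gains at least $\min\{\epsilon'/2,\epsilon'^2/(2C_F)\}$. At most
$2+2C_F/\epsilon'$ such iterations can follow. The total is at most
$8C_F/\epsilon+3$, and we take expectations.
\end{proof}

\section{Conclusion}
We determined how far the dimension in the $O(nd)$ iteration cost of the
sign-constrained SVM can be lowered by a data-independent linear compression. The
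optimal dimension is $\Theta(\min\{d,\sqrt d\,\kappa\})$, whereas the standard SVM
needs $\Theta(\min\{d,\kappa\})$. The factor $\sqrt d$ persists for all monotone
predictors, and the Frank-Wolfe algorithm can be run at the optimal dimension. The
results are worst-case statements with large, unoptimized constants, and we have
not tested the construction on data. We leave open whether the factor $\log\rho$
in Theorem~\ref{thm:fw} is necessary, and what the optimal dimension is for
nonlinear feature maps.

\begin{thebibliography}{99}
\bibitem{allenzhu} Z.~Allen-Zhu, R.~Gelashvili, S.~Micali, and N.~Shavit.
Johnson-Lindenstrauss compression with neuroscience-based constraints.
arXiv:1411.5383, 2014.
\bibitem{alon} N.~Alon. Problems and results in extremal combinatorics I.
\emph{Discrete Mathematics}, 273:31--53, 2003.
\bibitem{arriaga} R.~I. Arriaga and S.~Vempala. An algorithmic theory of learning:
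Robust concepts and random projection. \emph{Machine Learning}, 63:161--182, 2006.
\bibitem{balcan} M.-F. Balcan, A.~Blum, and S.~Vempala. Kernels as features: On
kernels, margins, and low-dimensional mappings. \emph{Machine Learning},
65:79--94, 2006.
\bibitem{calderbank} R.~Calderbank, S.~Jafarpour, and R.~Schapire. Compressed
learning: Universal sparse dimensionality reduction and learning in the
measurement domain. Technical report, 2009.
\bibitem{cormode} G.~Cormode and S.~Muthukrishnan. An improved data stream
summary: The count-min sketch and its applications. In \emph{LATIN}, 2004.
\bibitem{daniely} A.~Daniely, N.~Lazic, Y.~Singer, and K.~Talwar. Sketching and
neural networks. arXiv:1604.05753, 2016.
\bibitem{indyk} P.~Indyk and D.~Woodruff. Optimal approximations of the frequency
moments of data streams. In \emph{STOC}, 2005.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex
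optimization. In \emph{ICML}, 2013.
\bibitem{kamath} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good
enough: Probabilistic variants of dimensional and margin complexity. In
\emph{COLT}, 2020.
\bibitem{kato} T.~Kato, M.~Kobayashi, and D.~Sano. Sign-constrained regularized
loss minimization. arXiv:1710.04380, 2017.
\bibitem{konovalov} V.~N. Konovalov and D.~Leviatan. Shape-preserving widths of
weighted Sobolev-type classes of positive, monotone, and convex functions on a
finite interval. \emph{Constructive Approximation}, 19, 2003.
\bibitem{langberg} M.~Langberg and L.~J. Schulman. Universal
$\epsilon$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem{munteanu} A.~Munteanu, S.~Omlor, and D.~Woodruff. Oblivious sketching for
logistic regression. arXiv:2107.06615, 2021.
\bibitem{paul} S.~Paul, C.~Boutsidis, M.~Magdon-Ismail, and P.~Drineas. Random
projections for linear support vector machines. arXiv:1211.6085, 2012.
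\bibitem{shi} Q.~Shi, J.~Petterson, G.~Dror, J.~Langford, A.~Smola, A.~Strehl, and
V.~Vishwanathan. Hash kernels. In \emph{AISTATS}, 2009.
\bibitem{slawski} M.~Slawski and M.~Hein. Non-negative least squares for
high-dimensional linear models: Consistency and sparse recovery without
regularization. \emph{Electronic Journal of Statistics}, 7, 2013.
\bibitem{tajima} K.~Tajima, T.~Henmi, K.~Tsuchida, E.~R.~R. Zara, and T.~Kato.
Learning sign-constrained support vector machines. arXiv:2101.01473, 2021.
\bibitem{weinberger} K.~Weinberger, A.~Dasgupta, J.~Attenberg, J.~Langford, and
A.~Smola. Feature hashing for large scale multitask learning. arXiv:0902.2206,
2009.
\end{thebibliography}

\section{Derivations and Proofs}\label{s:proofs}
\subsection{Proof for Lemma~\ref{lem:hash}}\label{ss:hash}
If $w=0$, take $z=0$. Otherwise, group the features by weight:
\[
  G_0:=\{h:w_h\ge\delta\},\qquad
  G_\ell:=\{h:2^{-\ell}\delta\le w_h<2^{1-\ell}\delta\}\quad(1\le\ell\le J).
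\]
Let $G_\infty$ contain the remaining features, for which $w_h<2^{-J}\delta$. Put
$W_\ell:=2^{-\ell}\sum_{h\in G_\ell}w_h$. Since $2^{-\ell}\le w_h/\delta$ on
$G_\ell$,
\begin{equation}\label{eq:W}
  \sum_{\ell=0}^JW_\ell\le\frac{\|w\|^2}\delta=q\delta.
\end{equation}
Define the $\ell$-th block of $z$ as $\sum_{h\in G_\ell}w_hc_{\ell,h}$, which is
non-negative. From \eqref{eq:M} and $k_\ell\mu=2^{-\ell}$ we get, for $g\ne h$,
\begin{equation}\label{eq:mom}
  \bE\|c_{\ell,h}\|^2=1,\quad
  \mathrm{Var}\,\|c_{\ell,h}\|^2=4^\ell-1,\quad
  \bE\ip{\1}{c_{\ell,h}}=2^{-\ell},\quad
  \bE\ip{c_{\ell,h}}{c_{\ell,g}}=2^{-\ell}\mu.
\end{equation}

The difference $\ip z{Mx}-\ip wx$ equals
\[
  \sum_{\ell=0}^J\sum_{h\in G_\ell}w_hx_h\bigl(\|c_{\ell,h}\|^2-1\bigr)
  +\sum_{\ell=0}^J\sum_{h\in G_\ell}\sum_{g\ne h}
     w_hx_g\ip{c_{\ell,h}}{c_{\ell,g}}
  -\sum_{h\in G_\infty}w_hx_h.
\]
The terms of the first sum are independent and centered, and those with $\ell=0$
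vanish. For $\ell\ge1$ we have $4^\ell w_h^2\le4\delta^2$ on $G_\ell$. So the first
sum has variance at most $4\delta^2\|x\|^2$ and expected absolute value at most
$2\delta$. In the second sum, all inner products are non-negative. By \eqref{eq:W}
and \eqref{eq:mom}, its expected absolute value is at most
$\mu\|x\|_1\sum_\ell W_\ell\le\mu\rho q\delta\le\delta$. The third sum has absolute
value at most $2^{-J}\delta\rho\le\delta$. This proves the first claim.

Finally, $\bE\ip{\1}{z}=\sum_\ell W_\ell\le q\delta$. Since $2^\ell\mu\le1/q$,
\[
  \bE\|z\|^2\le\|w\|^2+\sum_{\ell=0}^J2^\ell\mu W_\ell^2
  \le\|w\|^2+\frac{(q\delta)^2}q=2\|w\|^2. \tag*{\qed}
\]

\subsection{Proof for Lemma~\ref{lem:exposed}}\label{ss:exposed}
We first recall the sensitivity bound. If $\Omega$ is finite and
$U\subseteq\bR^\Omega$ is a subspace of dimension $r$, then
\begin{equation}\label{eq:sens}
  \sum_{\omega\in\Omega}\ \max_{f\in U,\ \|f\|_1\le1}|f(\omega)|\le r.
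\end{equation}
To see this, choose $f_1,\dots,f_r$ in the $\ell_1$ unit ball of $U$ so that the
absolute value of their determinant, in a fixed basis of $U$, is maximal. This is
an Auerbach basis. By Cramer's rule, every $f$ in that ball is a combination of the
$f_i$ with coefficients in $[-1,1]$. Thus $|f(\omega)|\le\sum_i|f_i(\omega)|$, and
summing over $\omega$ gives \eqref{eq:sens}.

Now take $\Omega=[N]^m$, and let $U$ be the span of the tensors
\[
  u^{\otimes m}(j_1,\dots,j_m):=u_{j_1}\cdots u_{j_m},\qquad u\in V.
\]
Expanding $u$ in a basis of $V$ writes $u^{\otimes m}$ as a combination of fixed
tensors, one for each monomial of degree $m$ in at most $k$ variables. Hence
\[
  \dim U\le\binom{k+m-1}m\le\frac{(k+m)^m}{m!}.
\]

Let $I$ be an exposed set of size exactly $m$, with a witness $u$ scaled so that
$\|u\|_1=1$. Then $\|u^{\otimes m}\|_1=1$, and each of the $m!$ orderings of $I$
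contributes at least $(\theta/N)^m$ to the left side of \eqref{eq:sens}. So the
number of exposed sets of size $m$ is at most
\[
  \frac{(k+m)^m}{(m!)^2}\Bigl(\frac N\theta\Bigr)^m.
\]
The set $H$ is exposed only if it contains one of them, and it contains a given one
with probability at most $(s/N)^m$. The union bound and $m!\ge(m/e)^m$ finish the
proof. \qed

\subsection{Proof for Lemma~\ref{lem:data}}\label{ss:data}
Write $w=2(u_0,u)$ with $u\in\bR^N$. Then
$9L(w)=3(1-u_0)_++3(1+u_0)_++\Phi(u_0,u)$, where
\[
  \Phi(u_0,u):=\frac1{2m}\sum_{j\in H}\Bigl(1-(1-\tau)u_0-\frac{u_j}{30}\Bigr)_+
  +\operatorname*{avg}_\psi\sum_{\pm}\bigl(1-u_0\pm\ip\psi u\bigr)_+.
\]
Since $0\le\tau\le1$, the function $\Phi$ is non-increasing and $3$-Lipschitz in
$u_0$. Thus $\Phi(u_0,u)\ge\Phi(1,u)-3(u_0-1)_+$. Also
$(1-u_0)_++(1+u_0)_+\ge2+(u_0-1)_+$. Together these give
\begin{equation}\label{eq:Phi}
  9L(w)\ge6+\Phi(1,u),\qquad\text{with equality if }u_0=1.
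\end{equation}
In particular, $L(w)\ge2/3$.

For $w\in\cS$, the average of $|\ip\psi u|$ equals $\rho\|u\|_1/N$. In the
sign-constrained case this holds because $u\ge0$. In the standard case it holds
because $\rho=1$ and $\psi$ ranges over the coordinate vectors. Therefore
\[
  \Phi(1,u)=\frac1{2m}\sum_{j\in H}\Bigl(\tau-\frac{u_j}{30}\Bigr)_+
  +\frac{\rho\|u\|_1}N.
\]
If $m$ indices $j\in H$ satisfy $|u_j|\le60\rho\|u\|_1/N$, keeping only their terms
gives
\[
  \Phi(1,u)\ge\frac12\Bigl(\tau-\frac{2\rho\|u\|_1}N\Bigr)+\frac{\rho\|u\|_1}N
  =\frac\tau2=90\epsilon.
\]
By \eqref{eq:Phi}, $L(w)\ge2/3+10\epsilon$.

To bound $P(w_\star)$, take $u_0=1$ and $u=30\tau\1_H$. This point is feasible, and
\eqref{eq:m} gives
\[
  L(w)=\frac23+\frac{1200\rho m}N\,\epsilon\le\frac23+\epsilon,
  \qquad
  \frac\lambda2\|w\|^2=2\lambda+3600\cdot180^2\,\frac m\kappa\,\epsilon
  \le3\epsilon. \tag*{\qed}
\]

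\subsection{Proof for Lemma~\ref{lem:dom}}\label{ss:dom}
The cone $K:=\bR^d_++\ker M$ is polyhedral and hence closed. If $F$ is monotone and
reads only $Mx$, then $F(x)\le F(x+v)$ for all $x$ and all $v\in K$. It suffices,
therefore, to choose $\Delta$ so that $v\in K$.

Let $Q$ be the set of probability vectors supported on $H$ whose entries are at
most $1/(64m)$. We claim that $a/20-p\in K$ for some $p\in Q$. Otherwise the
compact convex set $a/20-Q$ can be strictly separated from $K$. That is, some $u$
has a non-negative inner product with every element of $K$ and satisfies
\begin{equation}\label{eq:sep}
  \ip up>\frac{\ip ua}{20}\qquad\text{for all }p\in Q.
\end{equation}
The first property means that $u\ge0$ and $u\in(\ker M)^\perp=V(M)$. Thus
$\ip ua/20=\theta\|u\|_1/d$. Since $H$ is not exposed, at least $64m$ indices
$j\in H$ have $u_j\le\ip ua/20$. The uniform distribution on $64m$ of them belongs
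to $Q$ and violates \eqref{eq:sep}. This proves the claim.

Take such a $p$ and put $\Delta:=\1_H/s-p$. Then $\Delta$ is supported on $H$, its
entries sum to zero, and $v=a/20-p\in K$. Moreover,
\[
  \|\Delta\|^2=\|p\|^2-\frac1s\le\frac1{64m}-\frac1{65m}=\frac1{64s}. \tag*{\qed}
\]

\subsection{Proof for Lemma~\ref{lem:fw}}\label{ss:fw}
For $z\ge0$ we have
$|\ip{Mx_i-\tilde x_i}z|=\mu|\ip{\1}{x_i}|\ip{\1}{z}\le\ip{\1}{z}/q$. Since the
hinge loss is $1$-Lipschitz,
\[
  L(M^\top z)\le\tilde P(z)
  \le L(M^\top z)+\frac2q\ip{\1}{z}+\frac\lambda8\|z\|^2.
\]
For the vector $z$ that Lemma~\ref{lem:hash} assigns to $w_\star$, it follows that
\[
  \bE\tilde P(z)\le L(w_\star)+\frac{6\|w_\star\|}{\sqrt q}
  +\frac\lambda4\|w_\star\|^2\le P(w_\star)+\frac{36}{\lambda q}.
\]

The function $v\mapsto\frac12\|(v)_+\|^2$ has a $1$-Lipschitz gradient, so
\[
  C_F\le\max_{\beta\in[-1,1]^n}\frac{\|\tilde X\beta\|^2}{\tilde\lambda n^2}
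  \le\frac4{\lambda n}\sum_{i=1}^n\|\tilde x_i\|^2.
\]
The $\ell$-th block of $\tilde x_i$ is $\sum_hx_{i,h}(c_{\ell,h}-\bE c_{\ell,h})$,
a sum of independent centered vectors. By \eqref{eq:mom}, its expected squared norm
is at most $\|x_i\|^2\le1$. Summing over the $J+1$ blocks gives
$\bE\,C_F\le4(J+1)/\lambda$. \qed

\end{document}
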